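# A Short Proof of Fisher Consistency for Truncated Margin-Based Losses

Claude

*Autonomous unpublished manuscript*

Truncation can turn an inconsistent multicategory loss into a Fisher-consistent one. Wu and Liu (2007) gave a condition on the truncation location that is sufficient for a general margin-based loss and necessary for a convex one. We give a shorter proof of their theorem under the same assumptions. Both directions follow from one lower bound on the conditional risk, written in terms of the odds against the most probable class. The proof needs no exchange of coordinates, no separate treatment of tied scores, no division into small and large margins, and no perturbation argument. The same bound yields a necessary and sufficient condition without convexity and an excess risk inequality.

KEY WORDS: Classification; Excess risk; Fisher consistency; Functional margin; Truncation.

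## 1. INTRODUCTION

Large-margin classifiers such as the support vector machine (SVM) minimize a surrogate for the misclassification rate. A basic requirement on the surrogate is Fisher consistency, meaning that its population minimizers reproduce the Bayes rule. With two classes, mild conditions suffice (Lin 2004; Bartlett, Jordan, and McAuliffe 2006). With more classes, the hinge loss of Crammer and Singer (2001) fails when no class has conditional probability above $1/2$ (Zhang 2004; Tewari and Bartlett 2007).

Wu and Liu (2007, thm. 1) showed that capping the loss restores consistency, and for convex losses they determined how low the cap must be. Each half of their proof has several stages:

- For sufficiency, the most probable class is first shown to receive a largest score, by the exchange of coordinates used for their proposition 2. Tied scores are then reduced to the zero vector, which is excluded by a test vector.
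- For necessity, the margins are divided at the truncation location. Small margins are referred to their proposition 2, which rests on Jensen's inequality over the ordered scores. Large margins are handled by perturbing the uniform distribution.

In this article we replace these stages with one comparison. If class $i$ has the top score and leads by $u$, then the normalized conditional risk is at least $p_i\phi(u)$, where $p_i$ is the probability of class $i$ and the function $\phi$ does not depend on $i$. Giving the same lead to the most probable class achieves exactly $(\max_j p_j)\phi(u)$. Consistency therefore depends only on whether $\phi$ takes a negative value. For a truncated loss, $\phi$ is the minimum of two terms. The condition of Wu and Liu controls the sign of one, and convexity controls the sign of the other.

Section 2 fixes the notation, describes related work, and states the results. Section 3 compares the two arguments. The Appendix contains the proofs, which use no outside results.

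## 2. METHODOLOGY

### 2.1 Margin-Based Losses

Consider $k\ge2$ classes. Fix an input $\mathbf x$, put $p_j=P(Y=j\mid \mathbf X=\mathbf x)$, and label the classes so that $p_1=\max_jp_j$. A score vector is any $\mathbf f\in\Re^k$ with $\sum_jf_j=0$, and it predicts a class with the largest score. The generalized functional margin of class $j$ (Liu and Shen 2006) and the conditional risk of a loss $L:\Re\to\Re$ are
$$
g_j=\min\mathbf g(\mathbf f,j)=f_j-\max_{j'\ne j}f_{j'},\qquad R(\mathbf f)=\sum_{j=1}^kp_jL(g_j).
$$

We call $L$ *consistent at* $\mathbf p$ if every minimizer $\mathbf f^*$ of $R$ satisfies $\arg\max_jf_j^*\subseteq\arg\max_jp_j$. We call it *Fisher-consistent* if this holds at every $\mathbf p$. When the most probable class is unique, as Wu and Liu assume, the inclusion is their requirement $\arg\max_jf_j^*=\arg\max_jp_j$. For uniform $\mathbf p$ the inclusion is automatic.

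Let
$$
\theta=(1-p_1)/p_1
$$
be the odds against class 1. Every nonuniform $\mathbf p$ has $p_1>1/k$, so that $0\le\theta<k-1$. Conversely, each $\theta\in[0,k-1)$ arises from a distribution with a unique most probable class, namely
$$
p_1=\frac1{1+\theta},\qquad p_2=\dots=p_k=\frac{\theta}{k-1}\,p_1. \tag{1}
$$

### 2.2 Truncated Losses

Throughout, $\ell:\Re\to\Re$ is nonincreasing and has a derivative $\ell'(0)<0$. For $s\le0$, define
$$
\ell_{T_s}(u)=\min\{\ell(u),\ell(s)\},\qquad 
\rho_s=\sup_{u\ge-s}\frac{\ell(0)-\ell(u)}{\ell(s)-\ell(0)}.
$$
Adding a constant to $\ell$ changes neither $\rho_s$ nor the minimizers of any risk, so we take $\ell(0)=0$. The assumptions then give $\ell(u)<0<\ell(-u)$ for all $u>0$. Thus the denominator vanishes only at $s=0$, where we read $\rho_0=\infty$. Because $\ell$ is nonincreasing, the supremum is unchanged when taken over all $u\ge0$. Hence, for $0\le\theta<\infty$,
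$$
\theta<\rho_s\quad\Longleftrightarrow\quad \ell(u)+\theta\ell(s)<0\ \text{ for some }u\ge0. \tag{2}
$$

Several authors have studied particular truncated losses. The hinge loss truncated at $0$ is essentially the $\psi$ loss of Liu and Shen (2006), and Awasthi, Mao, Mohri, and Zhong (2022) proved consistency bounds for its rescaled versions. Liu (2007) used truncation to repair inconsistent multicategory hinge losses. Class-weighted and angle-based variants were developed by Wu, Zhang, and Liu (2010) and by Zhang, Pham, Fu, and Liu (2018).

The work closest to ours is the proof of Wu and Liu (2007), the simplest earlier proof of the general statement that we know. We take two ingredients from it. One is the family of test vectors with $k-1$ equal coordinates. The other is the first inequality in (A.1), which they use for necessity once the most probable class has been placed on top. Reduction to a binary risk is also a familiar strategy; Ávila Pires and Szepesvári (2016) developed it for other families of losses. What we add is the second inequality in (A.1), which applies whichever class is on top, and its use together with identity (A.3).

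### 2.3 Theoretical Properties

We begin with a criterion that involves neither truncation nor convexity.

**Proposition 1.** Let $L$ be nonincreasing with $L(0)=0$, let $\mathbf p$ be nonuniform, and put
$$
\phi(u)=L(u)+\theta L(-u),\qquad u\ge0.
$$
Then $L$ is consistent at $\mathbf p$ if and only if $\phi$ takes a negative value. If $\phi\ge0$, then $\mathbf 0$ minimizes $R$.

Taking $L=\ell_{T_s}$ gives the main result.

**Theorem 1** (Wu and Liu 2007). Let $k>2$ and $s\le0$, and let $\ell$ be nonincreasing with $\ell'(0)<0$. If $\rho_s\ge k-1$, then $\ell_{T_s}$ is Fisher-consistent. If $\ell$ is convex, then the converse also holds.

For the hinge loss $(1-u)_+$ we have $\rho_s=1/|s|$, so the condition is $-1/(k-1)\le s\le0$.

The proof also shows what happens without convexity. Define
$$
\kappa=\sup_{u>0}\frac{\ell(0)-\ell(u)}{\ell(-u)-\ell(0)}.
$$

**Corollary 1.** Let $k\ge2$. We have $\kappa\ge1$, with equality if $\ell$ is convex. At a nonuniform $\mathbf p$,

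a. $\ell$ is consistent if and only if $\theta<\kappa$;

b. $\ell_{T_s}$ is consistent if and only if $\theta<\max(\kappa,\rho_s)$.

Consequently, $\ell_{T_s}$ is Fisher-consistent if and only if $\rho_s\ge k-1$ or $\ell$ is itself Fisher-consistent.

Convexity therefore enters Theorem 1 only to exclude losses that were consistent before truncation. Such losses exist. Take $k=3$ and $s=-3$, and let $\ell$ be piecewise linear through $(-3,4)$, $(-2,1)$, $(-1,1)$, and $(2,-2)$, and constant outside $[-3,2]$. Then $\rho_s=1/2$, yet $\kappa\ge2$ and $\ell_{T_s}$ is Fisher-consistent. Because $\theta<1$ means $p_1>1/2$, Corollary 1 also recovers the consistency results of Wu and Liu for binary problems and for a dominating class.

Fisher consistency concerns exact minimizers, which need not exist for the exponential and logistic losses. The next result covers approximate minimizers.

**Corollary 2.** Suppose that $\rho_s\ge k-1$ and that $a=\ell(0)-\inf\ell$ is finite. For the loss $\ell_{T_s}$, every $\mathbf p$, every $\mathbf f$, and every $i\in\arg\max_jf_j$,
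$$
R(\mathbf f)-\inf R\ \ge\ \frac{a}{k-1}\,(p_1-p_i)^2.
$$

Here $p_1-p_i$ is the conditional misclassification rate of $\mathbf f$ in excess of the Bayes rate, so this is a calibration inequality of the kind studied by Zhang (2004) and Bartlett et al. (2006).

## 3. DISCUSSION

The simplification comes from bounding the risk before identifying the winning class. The winner enters the bound only through the factor $p_i$, so wrong predictions and tied scores are excluded in the same step. The same bound proves necessity, because $\phi\ge0$ forces $R\ge0$.

The argument also avoids two points at which the original proof needs a small repair. That proof chooses a margin at which the ratio defining $\rho_s$ is at least $k-1$. No such margin exists when $\rho_s=k-1$ and the supremum is not attained, as happens for the exponential and logistic losses at the smallest admissible $s$. It also chooses the perturbation of the uniform distribution after the margin is fixed, whereas one distribution must serve for all margins. Here the strict inequality $\theta<k-1$ settles the first point, and the explicit choice $\theta=\max(1,\rho_s)$ settles the second.

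## APPENDIX: PROOFS

### Proof of Proposition 1

Given $\mathbf f$, let $f_i$ be any largest coordinate and put $u=g_i\ge0$. Each $j\ne i$ has $g_j=f_j-f_i\le-u$, so $L(g_j)\ge L(-u)\ge0$. Because $1-p_i\ge1-p_1=\theta p_1\ge\theta p_i$,
$$
R(\mathbf f)\ \ge\ p_iL(u)+(1-p_i)L(-u)\ \ge\ p_i\phi(u). \tag{A.1}
$$
For $v\ge0$, the score vector $\mathbf f^v=(v/k)(k-1,-1,\dots,-1)$ has margins $v,-v,\dots,-v$, so
$$
R(\mathbf f^v)=p_1\phi(v). \tag{A.2}
$$

If $\phi\ge0$, then $R\ge0=R(\mathbf 0)$ by (A.1). Thus $\mathbf 0$ is a minimizer. It ties all classes, so consistency fails.

If $\phi$ takes a negative value and $\mathbf f$ is a minimizer, then $R(\mathbf f)<0$ by (A.2), and hence $\phi(u)<0$ by (A.1). Dividing
$$
p_i\phi(u)\le R(\mathbf f)\le R(\mathbf f^u)=p_1\phi(u)
$$
by $\phi(u)$ gives $p_i\ge p_1$, as required. ∎

### Proof of Theorem 1

Apply Proposition 1 to $L=\ell_{T_s}$. This loss agrees with $\ell$ on $[0,\infty)$, so
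$$
\phi(u)=\min\{\ell(u)+\theta\ell(-u),\ \ \ell(u)+\theta\ell(s)\}. \tag{A.3}
$$

If $\rho_s\ge k-1$, then every nonuniform $\mathbf p$ has $\theta<\rho_s$. By (2), the second term is negative for some $u$, and consistency follows.

If $\ell$ is convex and $\rho_s<k-1$, take the distribution (1) with $\theta=\max(1,\rho_s)$, which is less than $k-1$ because $k>2$. The first term is at least $\ell(u)+\ell(-u)\ge2\ell(0)=0$, and the second is nonnegative by (2). Thus $\phi\ge0$, and consistency fails. ∎

### Proof of Corollary 1

The ratio defining $\kappa$ tends to $1$ as $u\downarrow0$, because $\ell'(0)$ exists and is nonzero. For convex $\ell$ it never exceeds $1$, because $\ell(u)+\ell(-u)\ge0$.

By definition, $\theta<\kappa$ exactly when $\ell(u)+\theta\ell(-u)<0$ for some $u\ge0$. Proposition 1 with $L=\ell$ now gives part a. With $L=\ell_{T_s}$, it gives part b by (2) and (A.3). As $\theta$ ranges over $[0,k-1)$, the two losses are Fisher-consistent exactly when $\kappa\ge k-1$ and $\max(\kappa,\rho_s)\ge k-1$, respectively. ∎

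### Proof of Corollary 2

The claim is trivial for uniform $\mathbf p$. Otherwise, put $m=-\inf_{u\ge0}\phi(u)\in[0,a]$. By (A.1) and (A.2), $R(\mathbf f)\ge-p_im$ and $\inf R\le-p_1m$, so
$$
R(\mathbf f)-\inf R\ge(p_1-p_i)\,m.
$$
The hypothesis says that $\ell(s)\le a/(k-1)$. Hence (A.3) gives
$$
m\ \ge\ a-\theta\ell(s)\ \ge\ \frac{a}{k-1}\,(k-1-\theta).
$$
Finally, $k-1-\theta=p_1^{-1}\sum_j(p_1-p_j)\ge p_1-p_i$. ∎
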